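\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{microtype}

\newcommand{\E}{\mathbf{E}}
\newcommand{\veps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\FN}[1]{\lVert #1 \rVert_F^2}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\AV}[1]{\mathbf{A}^{(#1)}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}

\allowdisplaybreaks

\begin{document}

\title{Exact Bounds for Rank-$1$ Approximation using Length-Squared Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We show that $s$ independent length-squared samples from the rows of any matrix span a rank-$1$ approximation whose expected squared Frobenius error is at most $1+\frac1s$ times the optimum. The factor is best possible for every $s$. This reduces the sample size for a $(1+\veps)$-approximation from the $O(1/\veps^4)$ of Jaiswal and Kumar to $\lceil 1/\veps\rceil$. We also determine the worst-case probability that the sample fails to span a $(1+\veps)$-approximation. For $0<\veps<1$ it is always within a factor $e$ of $(1+\veps)^{-s}$, and it is exactly $(1+\veps^s)/(1+\veps)^s$ once $s\ge 125/(\veps(1-\veps))$. The main tool is a sharp, dimension-free version of Cantelli's inequality for the convex hull of a random sample.
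\end{abstract}

\pagestyle{plain}

\section{Introduction}
Let $A\in\mathbb{R}^{n\times d}$ be a nonzero matrix whose rows $\AV{1},\dots,\AV{n}$ are data points, and let $\pi_1(A)$ be a rank-$1$ matrix nearest to $A$ in the Frobenius norm. Geometrically, $\pi_1(A)$ is the projection of the points onto their {\em best-fit line} through the origin. We ask how many randomly chosen points it takes to span a line that fits almost as well. For a collection $S$ of rows, define
\[
\err(A,S)=\min\bigl\{\FN{A-X} : \mathrm{rank}(X)\le 1,\ \text{the rows of $X$ lie in } \mathrm{span}(S)\bigr\}.
\]
In {\em length-squared sampling}, $S$ consists of $s$ independent draws, each of which returns $\AV{i}$ with probability $\norm{\AV{i}}^2/\FN{A}$. The rule needs nothing but the lengths of the rows. Frieze, Kannan and Vempala~\cite{fkv04} (see also~\cite{drvw06}) proved the additive guarantee
\[
\E[\err(A,S)]\le \FN{A-\pi_1(A)}+\tfrac1s\FN{A}.
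\]
This says little when the points lie close to a line. Jaiswal and Kumar showed that a larger sample gives a multiplicative guarantee.

\begin{theorem}[\cite{jk20}]\label{thm:jk}
There is a constant $C$ such that, for every $A$ and $0<\veps<1$, a length-squared sample $S$ of size $s\ge C/\veps^4$ satisfies
\[
\E[\err(A,S)]\le(1+\veps)\cdot\FN{A-\pi_1(A)}.
\]
\end{theorem}

They left open whether order $1/\veps^4$ rows are needed, and we know of no later improvement for this sampling rule. We find the exact answer. We also answer the finer question of how likely the sample is to fail. Let
\[
f(s,\veps)=\sup_A\ \Pr\bigl[\err(A,S)>(1+\veps)\cdot\FN{A-\pi_1(A)}\bigr],
\]
where $S$ is a length-squared sample of size $s$ and the supremum is over nonzero matrices of all sizes.

\begin{theorem}[Main result]\label{thm:main}
Let $s\ge1$ be an integer and let $0<\veps<1$.
\begin{enumerate}
\item[(i)] For every $A$, a length-squared sample $S$ of size $s$ satisfies
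\[
\E[\err(A,S)]\le\Bigl(1+\frac1s\Bigr)\cdot\FN{A-\pi_1(A)}.
\]
No rule for choosing $s$ rows achieves a smaller factor on all matrices.
\item[(ii)] We have $f(s,\veps)=1$ if $s<1/\veps$. For every $s$,
\[
\frac{1+\veps^s}{(1+\veps)^s}\ \le\ f(s,\veps)\ \le\ (1+\veps)^{1/\veps-s}\ <\ \frac{e}{(1+\veps)^s}.
\]
\item[(iii)] If $s\ge\frac{125}{\veps(1-\veps)}$, then
\[
f(s,\veps)=\frac{1+\veps^s}{(1+\veps)^s}.
\]
\end{enumerate}
\end{theorem}

By part (i), the optimal sample size in Theorem~\ref{thm:jk} is $\lceil1/\veps\rceil$. This part has a short proof, and most of our work goes into the other two. They do not follow from (i) by Markov's inequality and repetition, which give a failure probability of only about $e^{-s\veps/e}$. Taking $s=\lceil1/\veps\rceil-1$ and $\veps\to0$ shows that the constant $e$ in (ii) cannot be lowered, and that (iii) needs a hypothesis of the form $s=\Omega(1/\veps)$. In terms of sample size, the two parts read as follows.

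\begin{corollary}\label{cor:size}
For $\veps,\delta\in(0,1)$, let $s^*$ be the least $s$ with $f(s,\veps)\le\delta$, and let $L=\ln(1/\delta)/\ln(1+\veps)$. Then
\[
\max\{1/\veps,\,L\}\le s^*\le\lceil 1/\veps+L\rceil .
\]
If $\delta\le e^{-125/(1-\veps)}$, then $s^*$ is the least $s\ge1$ with $1+\veps^s\le\delta(1+\veps)^s$.
\end{corollary}

These bounds carry over to the two-pass {\em streaming} algorithm described in~\cite{jk20}. One pass collects the sample by reservoir sampling. A second pass accumulates $Q^TA^TAQ$, where the columns of $Q$ are an orthonormal basis of the span. A top eigenvector of this small matrix gives the best line in the span. Thus $O(\frac d\veps\log\frac2\delta)$ stored numbers suffice to find a $(1+\veps)$-approximate line with probability $1-\delta$. One-pass algorithms based on sketching also exist~\cite{cw09}, so the interest here lies in what the sampling rule itself achieves.

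\subsection{Related work}
Multiplicative guarantees for general rank $k$ are known under more elaborate rules for selecting rows. These include leverage scores~\cite{dmm08}, volume sampling followed by adaptive sampling~\cite{drvw06,dv06}, and the method of Boutsidis, Drineas and Magdon-Ismail~\cite{bdm14}, which uses about $2k/\veps$ rows. Sums of other powers of distances are treated in~\cite{sv12,dv07}. The case $s=1$ of Theorem~\ref{thm:main}(i) is in~\cite{drvw06}. The example that shows (i) to be tight is due to Deshpande and Vempala~\cite{dv06}.

Guruswami and Sinop~\cite{gs12} obtain the factor $\frac{s+1}{s+1-k}$, which is $1+\frac1s$ for $k=1$. They draw the $s$ rows jointly by volume sampling and project onto the whole span, so their approximation may have rank $s$. The analyses of adaptive sampling, or randomly pivoted Cholesky, in~\cite{cetw25,epp26} also project onto the whole span. Theorem~\ref{thm:main}(i) attains the factor $1+\frac1s$ with independent draws and an approximation of rank one.

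Our proof passes through the distance from the mean of a distribution to the convex hull of a sample. Maurey's argument~\cite{pis81} bounds this distance in expectation. Hayakawa, Lyons and Oberhauser~\cite{hlo23} bound its tail in terms of a relaxed Tukey depth and the dimension. We need a tail bound that depends only on the variance, and Theorem~\ref{thm:hull} below provides one.

\section{Rank-$1$ approximation}
We begin with an outline. After rescaling, each sampled row is an unbiased estimate of the top singular vector. So the sample can fail only if the convex hull of these estimates stays far from their mean, that is, only if all of them lie in some halfspace far from the mean. For a fixed halfspace, Cantelli's inequality bounds the probability of this by $(1+\veps)^{-s}$. The difficulty is that the halfspace may depend on the sample. A potential function shows that this freedom costs at most a factor $e$. To remove that factor, we show that any variance outside one principal direction lowers the failure probability by more than the freedom to tilt the halfspace raises it.

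Let $\bv$ be a top right singular vector of $A$, of unit length. Put $\sigma^2=\norm{A\bv}^2$ and $r^2=\FN{A-\pi_1(A)}$, so that $\FN{A}=\sigma^2+r^2$. If $r=0$, then every sampled row spans the row space and $\err(A,S)=0$. We therefore assume $r>0$. For the sampled rows $\bx_1,\dots,\bx_s$, define
\begin{equation}\label{eqn:z}
\bt_i=\frac{\FN{A}}{\sigma^2}\cdot\frac{\ip{\bx_i}{\bv}}{\norm{\bx_i}^2}\,\bx_i,
\qquad
\bz_i=\frac\sigma r\,(\bt_i-\bv).
\end{equation}
These vectors appear only in the analysis. Up to scaling, $\bt_i$ is the estimator of~\cite{fkv04}. Its second moment is $\FN{A}/\sigma^2$, which leads to the additive guarantee. Its variance, however, is only $r^2/\sigma^2$.

\begin{lemma}\label{lem:reduction}
The vectors $\bz_i$ are i.i.d.\ with $\E[\bz_i]=0$ and $\E[\norm{\bz_i}^2]=1$. For every $\bb$ in their convex hull,
\[
\err(A,S)\le(1+\norm{\bb}^2)\,r^2 .
\]
\end{lemma}
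\begin{proof}
Summing over the nonzero rows gives
\begin{align*}
\E[\bt_i]&=\frac1{\sigma^2}\sum_j\ip{\AV{j}}{\bv}\AV{j}=\frac{A^TA\bv}{\sigma^2}=\bv,\\
\E[\norm{\bt_i}^2]&=\frac{\FN{A}}{\sigma^4}\sum_j\ip{\AV{j}}{\bv}^2=1+\frac{r^2}{\sigma^2}.
\end{align*}
This proves the first claim. The vector $\bt=\bv+\frac r\sigma\bb$ is a convex combination of the $\bt_i$, so the rows of $X=A\bv\bt^T$ lie in the span of $S$. We have
\[
A-X=(A-A\bv\bv^T)-\frac r\sigma A\bv\bb^T .
\]
The two terms are orthogonal because $(A\bv)^T(A-A\bv\bv^T)=0$. Their squared norms are $r^2$ and $r^2\norm{\bb}^2$.\qed
\end{proof}

The average $\bb=\frac1s\sum_i\bz_i$ has $\E[\norm{\bb}^2]=\frac1s$, which already gives the inequality in Theorem~\ref{thm:main}(i). For the failure probability we use the point of the convex hull nearest to the origin.

\begin{theorem}\label{thm:hull}
Let $\bz_1,\bz_2,\dots$ be i.i.d.\ random vectors in $\mathbb{R}^d$ with $\E[\bz_i]=0$ and $\E[\norm{\bz_i}^2]=1$. Let $D_s$ be the distance from the origin to the convex hull of $\bz_1,\dots,\bz_s$.
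\begin{enumerate}
\item[(a)] For all $\veps>0$ and $s\ge1$, we have $\Pr[D_s^2>\veps]\le(1+\veps)^{1/\veps-s}$.
\item[(b)] If $0<\veps<1$ and $s\veps(1-\veps)\ge125$, then $\Pr[D_s^2>\veps]\le(1+\veps^s)(1+\veps)^{-s}$.
\end{enumerate}
\end{theorem}

The next five lemmas are stated in the setting of this theorem. Throughout, we write
\[
q=\frac1{1+\veps},\qquad p=1-q=\veps q,\qquad \tau=sp .
\]
We first prove part (a). The update in its proof is the incremental averaging step of Jones~\cite{jon92} and Barron~\cite{bar93}.

\begin{lemma}\label{lem:general}
For all $\veps>0$ and $s\ge1$, $\Pr[D_s^2>\veps]\le q^{\,s-1/\veps}$.
\end{lemma}
\begin{proof}
Condition on $\bz_1,\dots,\bz_j$. Let $\bb$ be the point of their convex hull nearest to the origin, and put $x=\norm{\bb}^2=D_j^2$. The point $(\bb+x\bz_{j+1})/(1+x)$ lies in the next convex hull, and its expected squared norm is $(x+x^2)/(1+x)^2$. Hence
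\begin{equation}\label{eqn:step}
D_{j+1}\le D_j
\qquad\text{and}\qquad
\E[D_{j+1}^2\mid\bz_1,\dots,\bz_j]\le\frac{D_j^2}{1+D_j^2}.
\end{equation}

Let $c=\ln(1+\veps)\le\veps$, and let $\phi(x)=q^{1/x}=e^{-c/x}$ for $x>0$. This function satisfies $\phi(\frac x{1+x})=q\,\phi(x)$, but it is not concave near $0$. We replace it by
\[
\psi(x)=\begin{cases}x\,\phi(\veps)/\veps,&0\le x\le\veps,\\ \phi(x),&x\ge\veps.\end{cases}
\]
The function $\psi$ is increasing. It is concave because $\phi$ is concave on $[c/2,\infty)$ and $\phi'(\veps)=c\,\phi(\veps)/\veps^2\le\phi(\veps)/\veps$.

Moreover, $\psi\le\phi$ on $[p,\infty)$. To check this on $[p,\veps]$, note that $\ln(\phi(x)/x)$ is a concave function of $1/x$. It takes the same value at $x=p$ and $x=\veps$, since $p=q\veps$ and $\phi(p)=q\,\phi(\veps)$. So it is at least that value in between. As $x>\veps$ implies $\frac x{1+x}>p$, we obtain
\begin{equation}\label{eqn:psi}
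\psi\Bigl(\frac x{1+x}\Bigr)\le q\,\psi(x)\qquad\text{for all }x>\veps .
\end{equation}

Let $Y_j=\psi(D_j^2)\cdot\mathbf{1}[D_j^2>\veps]$. By (\ref{eqn:step}), Jensen's inequality and (\ref{eqn:psi}),
\[
\E[Y_{j+1}\mid\bz_1,\dots,\bz_j]\le\psi\Bigl(\frac{D_j^2}{1+D_j^2}\Bigr)\cdot\mathbf{1}[D_j^2>\veps]\le q\,Y_j .
\]
Also, $\E[Y_1]\le\psi(\E[\norm{\bz_1}^2])=\psi(1)\le\phi(1)=q$. Thus $\E[Y_s]\le q^s$. Since $Y_s\ge q^{1/\veps}$ whenever $D_s^2>\veps$, Markov's inequality gives the claim.\qed
\end{proof}

We turn to part (b), whose right-hand side equals $q^s+p^s$. Until its proof is complete, we assume
\begin{equation}\label{eqn:assume}
0<\veps<1\quad\text{and}\quad s\veps(1-\veps)\ge125,\qquad\text{so that}\quad s\veps\ge\tau\ge125 .
\end{equation}
Let $\cF$ be the event $D_s^2>\veps$. On $\cF$, the unit vector $\bw$ that points to the nearest point of the convex hull satisfies
\begin{equation}\label{eqn:witness}
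\ip{\bw}{\bz_i}>\sqrt\veps\qquad\text{for all }i\le s .
\end{equation}
We call any unit vector with this property a {\em witness}. Let $\mu_1\ge\dots\ge\mu_d\ge0$ be the eigenvalues of $\Sigma=\E[\bz_1\bz_1^T]$. They sum to $1$.

The easier case is that no direction carries most of the variance. Here we pass to tensor powers, which control all witnesses at once, and use the orthogonality familiar from the theory of $U$-statistics~\cite{hoe48}. Tensors carry the Euclidean norm, and a tensor product over a set $I\subseteq\{1,\dots,s\}$ is taken in increasing order.

\begin{lemma}\label{lem:spread}
If $\mu_1\le7/8$, then $\Pr[\cF]\le q^s$.
\end{lemma}
\begin{proof}
Fix $1\le m\le s$. Let $\Pi$ be the orthogonal projection onto the symmetric tensors of order $m$, and put
\[
U_m=\sum_{|I|=m}\Pi\Bigl(\bigotimes_{i\in I}\bz_i\Bigr).
\]
The inner product of the terms indexed by $I\ne J$ is linear in $\bz_i$ for any $i\in I\setminus J$, so it has mean zero. Each term has expected squared norm $\tr(\Pi\,\Sigma^{\otimes m})$. Symmetrised products of eigenvectors of $\Sigma$ form an eigenbasis for $\Sigma^{\otimes m}$ on the range of $\Pi$, so this trace is
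\[
h_m=\sum_{j_1\le\dots\le j_m}\mu_{j_1}\cdots\mu_{j_m}.
\]
Therefore $\E[\norm{U_m}^2]=\binom sm h_m$.

If $\bw$ is a witness, then $\norm{U_m}\ge\ip{U_m}{\bw^{\otimes m}}\ge\binom sm\veps^{m/2}$. Markov's inequality gives $\Pr[\cF]\cdot\binom sm\veps^m\le h_m$, and this also holds for $m=0$ with $h_0=1$. Multiplying by $(9/8)^m$ and summing over $m$, we get
\[
\Pr[\cF]\cdot\Bigl(1+\frac{9\veps}8\Bigr)^s\le\prod_j\Bigl(1-\frac{9\mu_j}8\Bigr)^{-1}\le 64^{8/7}<e^5 .
\]
The second inequality uses $-\ln(1-9\mu/8)\le\frac87\mu\ln64$ for $0\le\mu\le\frac78$, which holds by convexity. Finally,
$(1+9\veps/8)^s=q^{-s}(1+p/8)^s\ge q^{-s}e^{\tau/9}\ge q^{-s}e^5$.\qed
\end{proof}

Now put $a=1-\mu_1$. Choose coordinates whose first axis is a top eigenvector of $\Sigma$, and write $\bz_i=(\xi_i,\bet_i)$ with $\xi_i\in\mathbb{R}$. Both components have mean zero, and
\begin{equation}\label{eqn:moments}
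\E[\xi_i^2]=1-a,\qquad\E[\norm{\bet_i}^2]=a,\qquad\E[\xi_i\bet_i]=0 .
\end{equation}

Suppose that $a=0$. Then $\Pr[\cF]=x^s+y^s$, where $x=\Pr[\xi_1>\sqrt\veps]$ and $y=\Pr[\xi_1<-\sqrt\veps]$. Markov's inequality applied to $(1\pm\sqrt\veps\,\xi_1)^2$ gives $x,y\le q$; this is Cantelli's inequality. Since $x+y\le1$ and $q>\frac12$, convexity gives $x^s+y^s\le q^s+p^s$, as required. In view of Lemma~\ref{lem:spread}, we are left with the case
\begin{equation}\label{eqn:a}
0<a<1/8 .
\end{equation}

We classify witnesses $\bw=(w_1,\bw')$ by their first coordinate. Let $\cF_+$, $\cF_-$ and $\cF_0$ be the events that there is a witness with $w_1\ge\sqrt a$, with $w_1\le-\sqrt a$, and with $|w_1|<\sqrt a$, respectively. Denote their probabilities by $P_+$, $P_-$ and $P_0$. Then
\begin{equation}\label{eqn:split}
\Pr[\cF]\le P_0+P_++P_- .
\end{equation}
The first term is small because its witnesses point in directions of little variance.

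\begin{lemma}\label{lem:zero}
$P_0\le a\,q^s$.
\end{lemma}
\begin{proof}
Rescale the samples and the witness by setting
\[
\tilde\bz_i=\frac1{\sqrt2}\Bigl(\frac{\xi_i}{\sqrt{1-a}},\frac{\bet_i}{\sqrt a}\Bigr),
\qquad
\tilde\bw=\sqrt2\,\bigl(\sqrt{1-a}\,w_1,\sqrt a\,\bw'\bigr).
\]
The $\tilde\bz_i$ have mean zero and $\E[\norm{\tilde\bz_i}^2]=1$. If $\bw$ is a witness with $|w_1|<\sqrt a$, then $\norm{\tilde\bw}^2\le4a$ and $\ip{\tilde\bw}{\tilde\bz_i}>\sqrt\veps$ for all $i\le s$. So the squared distance from the origin to the convex hull of the $\tilde\bz_i$ exceeds $\veps/(4a)$. We apply Lemma~\ref{lem:general} with $\veps/(4a)$ in place of $\veps$. By (\ref{eqn:a}), $1+\frac\veps{4a}\ge(1+\veps)(1+\frac p{8a})$. Hence
\[
P_0\le e\Bigl(1+\frac\veps{4a}\Bigr)^{-s}\le e\,q^s\Bigl(1+\frac p{8a}\Bigr)^{-s}\le e\,q^s\cdot\frac{8a}\tau .
\]
It remains to use $\tau\ge8e$.\qed
\end{proof}

The next lemma is the central step. It extends the proof of Cantelli's inequality to all witnesses on one side, without losing a constant factor.

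\begin{lemma}\label{lem:side}
Each of $P_+$ and $P_-$ is at most $q^s(1-pa/2)^s$.
\end{lemma}
\begin{proof}
Replacing $\xi_i$ by $-\xi_i$ exchanges the two events, so we consider $P_+$. Let $\alpha_i=1+\sqrt\veps\,\xi_i$. By (\ref{eqn:moments}),
\[
\E[\alpha_i^2]=\frac{1-pa}q,\qquad\veps\,\E[\norm{\bet_i}^2]=\frac{pa}q,\qquad\E[\alpha_i\bet_i]=0 .
\]
For $0\le k\le s$, define the tensor
\[
T_k=\veps^{k/2}\sum_{|I|=k}\Bigl(\prod_{i\notin I}\alpha_i\Bigr)\bigotimes_{i\in I}\bet_i .
\]
For $I\ne J$ and $i\in I\setminus J$, the inner product of the corresponding terms depends on $\bz_i$ only through a linear function of $\alpha_i\bet_i$. It therefore has mean zero, and
\begin{equation}\label{eqn:T}
\E[\norm{T_k}^2]=q^{-s}\binom sk(1-pa)^{s-k}(pa)^k .
\end{equation}
We combine these tensors into the random variable
\[
W=\sum_{k=0}^s\frac{\norm{T_k}^2}{c_k},
\qquad\text{where}\quad
c_0=1,\quad c_1=\frac\tau2,\quad c_k=\frac12\binom sk(p\sqrt a)^k\ \ (k\ge2).
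\]

We claim that $W\ge q^{-2s}$ on $\cF_+$. Take a witness with $w_1\ge\sqrt a$, and put $\bu=\bw'/w_1$ and $\ell=1/w_1-1\ge0$. Then
\begin{equation}\label{eqn:ell}
\norm{\bu}^2=\ell(\ell+2)\qquad\text{and}\qquad\ell+2\le2/\sqrt a .
\end{equation}
By (\ref{eqn:witness}), $\alpha_i+\sqrt\veps\,\ip{\bu}{\bet_i}>1+\veps(1+\ell)=(1+p\ell)/q$ for all $i\le s$. The product of the left-hand sides is $\sum_k\ip{T_k}{\bu^{\otimes k}}$. So the Cauchy--Schwarz inequality gives
\begin{equation}\label{eqn:cs}
q^{-2s}(1+p\ell)^{2s}\le\Bigl(\sum_k\norm{T_k}\,\norm{\bu}^k\Bigr)^2\le W\cdot\sum_kc_k\norm{\bu}^{2k}.
\end{equation}
From (\ref{eqn:ell}) and $\tau\ge1$ we get the two bounds
\begin{align*}
(1+p\ell)^{2s}&\ge(1+\tau\ell)^2\ge1+\tau\norm{\bu}^2,\\
(1+p\ell)^{2s}&\ge(1+2p\ell)^s\ge\bigl(1+p\sqrt a\,\norm{\bu}^2\bigr)^s .
\end{align*}
Averaging them and expanding the last power shows that $(1+p\ell)^{2s}\ge\sum_kc_k\norm{\bu}^{2k}$. Together with (\ref{eqn:cs}), this proves the claim.

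Let $\rho=\sqrt a/(1-pa)$. By Markov's inequality and (\ref{eqn:T}),
\[
P_+\le q^{2s}\,\E[W]=q^s(1-pa)^s\Bigl(1+\frac{2a}{1-pa}+2\sum_{k=2}^s\rho^k\Bigr).
\]
Since $pa\le1/16$, we have $\rho^2\le1.2\,a$ and $\rho\le0.4$. The last factor is thus at most
\[
1+3a+4a\le e^{\tau a/2}\le(1-pa/2)^{-s}.
\]
The lemma follows because $1-pa\le(1-pa/2)^2$.\qed
\end{proof}

Adding the bounds for $P_+$ and $P_-$ would lose a factor of $2$ when $a$ is very small. We avoid this by showing that the two cannot both be large.

\begin{lemma}\label{lem:exclusive}
Let $1\le j\le s$ be an integer and let $m=\lfloor s/j\rfloor$. Then
\[
P_+^{1/m}+P_-^{1/m}\le1+\frac a{\veps j}.
\]
\end{lemma}
\begin{proof}
Form $m$ disjoint blocks of $j$ samples. For a block with average $(\bar\xi,\bar\bet)$, let $\mathcal B_\pm$ be the event that $\pm\bar\xi>0$ or $\norm{\bar\bet}^2>\veps$. Any witness satisfies $w_1\bar\xi+\norm{\bar\bet}>\sqrt\veps$. So on $\cF_\pm$ the event $\mathcal B_\pm$ occurs in every block, and $P_\pm\le\Pr[\mathcal B_\pm]^m$ by independence. On the other hand,
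\[
\Pr[\mathcal B_+]+\Pr[\mathcal B_-]\le1+\Pr[\mathcal B_+\cap\mathcal B_-]=1+\Pr[\norm{\bar\bet}^2>\veps]\le1+\frac a{\veps j},
\]
since $\E[\norm{\bar\bet}^2]=a/j$.\qed
\end{proof}

We can now finish the proof of the convex hull bound.

\begin{proof}[of Theorem~\ref{thm:hull}]
Only part (b) under assumption (\ref{eqn:a}) remains. By symmetry, let $P_+\ge P_-$. If $P_+\le q^s/3$, then (\ref{eqn:split}) and Lemma~\ref{lem:zero} give $\Pr[\cF]\le(\frac18+\frac23)q^s$, and we are done.

Otherwise, define $g<1$ by $P_+=q^s(1-g)^s$. Lemma~\ref{lem:side} gives $g\ge pa/2$, and $e^{-sg}\ge(1-g)^s>1/3$ gives $sg<1.1$. Therefore
\begin{equation}\label{eqn:ag}
a\le\frac{2sg}\tau<\frac{2.2}\tau<\frac1{56}
\qquad\text{and}\qquad a\le\frac{sg}4 .
\end{equation}
Since $e^{-x}\le1-x/2$ on $[0,1.1]$, we have $P_+\le q^s(1-sg/2)$. Lemma~\ref{lem:zero} and (\ref{eqn:ag}) give $P_0\le q^s\cdot sg/4$. By (\ref{eqn:split}), it now suffices to prove
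\begin{equation}\label{eqn:goal}
P_-\le p^s+q^s\cdot\frac{sg}4 .
\end{equation}
We distinguish two cases, and use the identity $q-p=q(1-\veps)$ in both.

\medskip\noindent
{\em Case 1: $a\le\veps(q-p)/4$.}
Lemma~\ref{lem:exclusive} with $j=1$ gives
\[
P_-^{1/s}\le p+qg+a/\veps .
\]
By (\ref{eqn:assume}), $g<1.1/s\le(1-\veps)/4$. So the right-hand side is at most $p+(q-p)/2=1/2$. Also, $qg+a/\veps\le g+2g/(p\veps)\le5g/\veps^2$. The mean value theorem now yields
\[
P_--p^s\le s\,2^{1-s}\cdot\frac{5g}{\veps^2}=q^s\cdot sg\cdot\frac{10}{\veps^2}\Bigl(\frac{1+\veps}2\Bigr)^s .
\]
By (\ref{eqn:assume}) again, $(\frac{1+\veps}2)^s\le e^{-s(1-\veps)/2}\le e^{-62/\veps}\le\veps^2/40$. This gives (\ref{eqn:goal}).

\medskip\noindent
{\em Case 2: $a>\veps(q-p)/4$.}
By (\ref{eqn:ag}) and (\ref{eqn:assume}),
\[
8.8>4\tau a>s\veps(1-\veps)\cdot\veps q^2\ge125\,\veps/4 .
\]
Hence $\veps<1/3$, so $q-p>1/2$ and $a>\veps/8$. Take $j=\lceil8a/\veps\rceil$, which satisfies $j\le16a/\veps\le s$. Lemma~\ref{lem:exclusive} and $P_-\le P_+$ give $P_-\le(9/16)^{\lfloor s/j\rfloor}$. As $\ln(16/9)>4/7$, it follows that
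\[
P_-\le2e^{-s\veps/(28a)}=2\bigl(e^{-s\veps/(56a)}\bigr)^2 .
\]
The quantity in parentheses is at most $e^{-s\veps}\le q^s$, because $a<1/56$. It is also at most $56a/(s\veps)\le a/2$. So $P_-\le a\,q^s$, and (\ref{eqn:ag}) gives (\ref{eqn:goal}).\qed
\end{proof}

Two families of matrices give the lower bounds. The first is that of Deshpande and Vempala~\cite{dv06} (see also~\cite{gs12}). We include the calculation for completeness.

\begin{lemma}[\cite{dv06}]\label{lem:lower-one}
For every $s\ge1$ and $\theta<1/s$, there is a matrix $A$ with $r>0$ such that $\err(A,S)>(1+\theta)r^2$ for every collection $S$ of $s$ rows.
\end{lemma}
\begin{proof}
Let $n>s$ and $M>0$, and let $A$ have the rows $(M,\mathbf{e}_i)\in\mathbb{R}^{n+1}$ for $1\le i\le n$. Then $G=AA^T=M^2J+I$, where $J$ is the all-ones matrix. Thus $\sigma^2=nM^2+1$, $r^2=n-1$ and $\sigma^2G-G^2=M^2(nI-J)$.

Any line in the span of $S$ is generated by $A^T\bc$ for a unit vector $\bc$ with at most $s$ nonzero entries. Such a vector has $\bc^TJ\bc\le s$. Projecting the rows of $A$ onto this line has error
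\[
r^2+\sigma^2-\frac{\bc^TG^2\bc}{\bc^TG\bc}
=r^2+\frac{M^2(n-\bc^TJ\bc)}{M^2\bc^TJ\bc+1}
\ge r^2\Bigl(1+\frac{n-s}{n-1}\cdot\frac1{s+M^{-2}}\Bigr).
\]
Now take $n$ and $M$ large.\qed
\end{proof}

The second family has only two rows. It imitates the two-point distribution for which Cantelli's inequality is tight.

\begin{lemma}\label{lem:lower-two}
For $0<\veps<1$ and $s\ge1$, $f(s,\veps)\ge(1+\veps^s)/(1+\veps)^s$.
\end{lemma}
\begin{proof}
Fix $\gamma\in(\veps,1)$, and for $M>1$ let
\[
A=\begin{pmatrix}M&\ \sqrt\gamma\\ M\sqrt\gamma&\ -1\end{pmatrix}.
\]
The columns are orthogonal, so $r^2=1+\gamma$ and $|\det A|=M(1+\gamma)$. If all $s$ draws return $\AV{i}$, then $\err(A,S)$ is the squared distance of the other row from the line through $\AV{i}$. This equals $(\det A)^2/\norm{\AV{i}}^2$.

As $M\to\infty$, the ratio $\err(A,S)/r^2$ therefore tends to $1+\gamma$ for $i=1$ and to $1+1/\gamma$ for $i=2$. Both limits exceed $1+\veps$. The sampling probabilities of the two rows tend to $\frac1{1+\gamma}$ and $\frac\gamma{1+\gamma}$. Hence $f(s,\veps)\ge(1+\gamma^s)/(1+\gamma)^s$, and we let $\gamma$ decrease to $\veps$.\qed
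\end{proof}

It remains to put the pieces together.

\begin{proof}[of Theorem~\ref{thm:main} and Corollary~\ref{cor:size}]
The inequality in (i) was derived after Lemma~\ref{lem:reduction}. Lemma~\ref{lem:lower-one} shows that it is optimal, and that $f(s,\veps)=1$ when $\veps<1/s$. By Lemma~\ref{lem:reduction}, $\err(A,S)>(1+\veps)r^2$ implies $D_s^2>\veps$ for the vectors in (\ref{eqn:z}). So Theorem~\ref{thm:hull} gives the upper bounds in (ii) and (iii), and Lemma~\ref{lem:lower-two} gives the lower bound in both.

The first claim of the corollary is immediate from (ii). For the second, each of the conditions $f(s,\veps)\le\delta$ and $1+\veps^s\le\delta(1+\veps)^s$ implies $(1+\veps)^{-s}\le\delta$. This forces $s\veps\ge\ln(1/\delta)\ge125/(1-\veps)$, and in that range the two conditions coincide by (iii).\qed
\end{proof}

\section{Conclusion and Open Problems}
For the best-fit line, independent length-squared sampling has the best worst-case expected error of any rule for choosing $s$ rows. Its worst inputs change with the sample size. Below $1/\veps$ rows, a high-dimensional matrix makes every sample fail. Beyond $125/(\veps(1-\veps))$ rows, the worst-case failure probability is already approached by $2\times2$ matrices. We leave three questions open.
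\begin{enumerate}
\item What is $f(s,\veps)$ between these two ranges? Theorem~\ref{thm:main}(ii) determines it there only up to a factor $e$. We have not optimised the constant $125$, and we do not know whether the factor $1-\veps$ is needed.
\item Can another rule that makes independent draws, with probabilities computed from the row lengths alone, have a smaller worst-case failure probability?
\item Suppose the fit of a line is measured by the sum of the $t$-th powers of the distances, and rows are drawn in proportion to the $t$-th powers of their lengths, as in~\cite{sv12,dv07}. What is the optimal sample size for $t\ne2$?
\end{enumerate}

\end{document}
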